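# Delay-Free Periodic Controllers of Fixed Order for Input/Output-Delayed Lipschitz Retarded Systems with Exponential Stabilizers and Observers

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many states a controller without delay elements needs to stabilize a nonlinear retarded system through delayed input and output channels. The plant has dimension $n$ and state delay $\delta$, and is globally Lipschitz continuous (GLC). Without input/output delays, it is assumed to admit a GLC exponential stabilizer and a GLC exponential observer.

For any known constant input/output delays, we prove that global exponential stabilization is achieved by a time-periodic GLC ordinary differential controller of order at most $Cn(1+L\delta)$. Here $C$ is absolute, and $L$ bounds the state Lipschitz constants of the plant, the stabilized plant and the observer. The order thus does not depend on the input/output delays, although the gains and the period do.

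Conversely, for $n\ge5$ and large $L\delta$, some plant in this class requires order at least $cnL\delta$ of every continuous delay-free stabilizer whenever the input and output delays sum to at most $\delta/16$. In this range of $n$ and $L\delta$, the best order bound valid for all input/output delays is therefore $nL\delta$, up to absolute constants.

## I. Introduction

Long delays in actuators and sensors are usually compensated by predicting the state. For linear systems this is done by the reduction method [2]. Predictor feedback was extended to forward complete nonlinear systems in [3], and to nonlinear systems with both state and input delays in [4]. These controllers are infinite-dimensional. For plants without state delay, sampled-data and numerical implementations are given in [5], [6].

A second line of research seeks *delay-free* controllers, namely ordinary differential equations driven by the current measurement. Finite-dimensional compensators exist for stabilizable and detectable linear retarded systems [7], and periodic controllers tolerate arbitrarily long delays in finite-dimensional linear plants [8]. Nonlinear delay-free designs, such as [9], [10], rely on the structure of the plant. One may also discretize the history of a retarded system, as in [11], but the order then grows with the accuracy required. Prediction over a horizon $D$ can amplify errors by $e^{LD}$, so this route gives no bound independent of $D$.

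Sequential predictors [12]–[14] avoid both structural conditions and added integral terms. Yu and Lin [1] recently developed them for GLC retarded systems that have an exponential stabilizer and an exponential observer. Their controller is a chain of retarded copies of the observer. Every copy needs delay lines, and the length of the chain grows linearly with the sum of the input delay $d$ and the output delay $\tau$. They motivate this design in part by the structural restrictions of the known delay-free ones. It is natural to ask whether the delay lines, or the growth of the order, are necessary.

We show that neither is necessary if the controller may be periodic in time.

1. Under the GLC, exponential stabilizer and exponential observer assumptions of [1], for any known $d,\tau$, a delay-free periodic GLC controller of order at most $3005\,n(1+L\delta)$ achieves global exponential stability (Theorem 3.1).
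2. For $n\ge5$ and large $L\delta$, there are plants satisfying these assumptions for which every continuous delay-free stabilizer has order at least $cnL\delta$ when $d+\tau\le\delta/16$ (Theorem 4.1).

Thus the worst-case order is governed by the state delay. The first result is an existence theorem. Its period, gains and overshoot depend on $d+\tau$ and may be very large, and no computational efficiency is claimed.

The controller is built from a finely discretized observer and predictor. All stored coordinates pass through continuous staircase functions. We show that the steps can be placed so that, once the controller has a valid bound on the state, only $O(n(1+L\delta))$ stored coordinates are ever non-integer. Such vectors can be recovered in a Lipschitz manner from equally few linear measurements.

Several ingredients are classical:

- The covering estimate is of the kind used for finite-dimensional invariant sets and determining nodes [15]–[17].
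- Pushing a small set into the skeleton of a grid comes from the Federer–Fleming deformation [18], and generic linear projections are used as in [16].
- Zooming is taken from [19], norm estimation from [20], and the simulation of an iteration by two continuous-time registers from [21].

The new step is to deform the stored data repeatedly inside a feedback loop while retaining the covering estimate, although the staircases have very steep slopes.

Section II contains the assumptions and key lemmas. Section III proves the upper bound and gives its consequences. Section IV proves the lower bound, and Section V concludes.

*Notation:* $\|\cdot\|$ is the Euclidean norm. The space $\mathcal C=C([-\delta,0],\mathbb R^n)$ has the supremum norm $\|\cdot\|_c$, and $x_t(\theta)=x(t+\theta)$. For a vector or history that depends on an element of a set, $\operatorname{osc}$ is the diameter of its range over that set. For a vector $c$ with scalar entries $c_i$, we put $\operatorname{wid}c=\sum_i\operatorname{osc}c_i$. We use McShane's theorem [22]: a Lipschitz map from a subset of a Euclidean space into a Euclidean space has a GLC extension.

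## II. Standing Assumptions and Key Lemmas

Consider the retarded system

$$\dot x(t)=f(x_t,u(t-d)),\qquad y(t)=h(x(t-\tau)),\tag{1}$$

where $x_t\in\mathcal C$, $u\in\mathbb R^p$, $y\in\mathbb R^q$, $\delta>0$, and $d,\tau\ge0$ are known. The maps $f,h$ are GLC and vanish at the origin. In the following assumptions, $\lambda_1,\lambda_2$ are positive constants.

**Assumption 2.1.** There is a GLC functional $\alpha:\mathcal C\to\mathbb R^p$ with $\alpha(0)=0$ such that the solutions of $\dot x=f(x_t,\alpha(x_t))$ satisfy $\|x(t)\|\le\lambda_1e^{-\lambda_2t}\|x_0\|_c$.

**Assumption 2.2.** There is a GLC functional $F$ with $F(0,0,0)=0$ such that, for every piecewise continuous $v$, the solutions of

$$\dot x=f(x_t,v),\qquad \dot{\hat x}=F(\hat x_t,v,h(x(t)))$$

satisfy $\|x(t)-\hat x(t)\|\le\lambda_1e^{-\lambda_2t}\|x_0-\hat x_0\|_c$.

These are Assumptions 2.1 and 2.2 of [1], except that $\alpha$ may depend on the whole history. Let $L>0$ be a common Lipschitz constant of

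$$\phi\mapsto f(\phi,v),\qquad \phi\mapsto f(\phi,\alpha(\phi)),\qquad \phi\mapsto F(\phi,v,y),\tag{2}$$

uniformly in $v,y$. Put $a=L/(1+L\delta)$, so that $a\le L$ and $a\delta\le1$.

**Definition 2.3.** A *delay-free controller of order $N$* is a system

$$\dot z(t)=g_1(t,z(t),y(t)),\qquad u(t)=g_2(t,z(t),y(t)),\qquad z\in\mathbb R^N,\tag{3}$$

with $g_1,g_2$ continuous. Initial data at time $t_0$ consist of a continuous $x$ on $[t_0-\delta-\tau,t_0]$, the vector $z(t_0)$, and a bounded piecewise continuous $u$ on $[t_0-d,t_0)$. Let $\mathcal I$ be the sum of their supremum norms.

The closed loop is *globally asymptotically stable* (GAS) if $\|x(t)\|+\|z(t)\|$ is bounded by a $\mathcal{KL}$ function of $(\mathcal I,t)$ for all solutions with $t_0=0$ and zero initial input. It is *globally exponentially stable* (GES) if a bound $c_1e^{-c_2(t-t_0)}\mathcal I$, with $c_1,c_2>0$, holds for all $t_0$ and all initial data.

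The first lemma bounds the state by measured signals.

**Lemma 2.4.** Under Assumption 2.2 there are $C_0,\lambda>0$ such that the solutions of $\dot x=f(x_t,v)$ satisfy

$$\|x_t\|_c\le C_0e^{-\lambda t}\|x_0\|_c+C_0\int_0^te^{-\lambda(t-s)}\big(\|h(x(s))\|+\|v(s)\|\big)ds .$$

*Proof:* Taking $x=0$ and $v=0$ shows that $\dot{\hat x}=F(\hat x_t,0,0)$ halves the norm of its history in some time $T_0$. Now run the observer from $\hat x_0=0$ along a given solution. Gronwall's inequality gives

$$\|\hat x_{t+T_0}\|_c\le\tfrac12\|\hat x_t\|_c+C\int_t^{t+T_0}(\|h(x)\|+\|v\|)\,ds,$$

and $\|\hat x_t\|_c\le C\int_0^t(\|h(x)\|+\|v\|)\,ds$ for $t\le T_0$. Iteration bounds $\hat x_t$ by the integral term, and Assumption 2.2 bounds $x_t-\hat x_t$. ∎

For $J\in\mathbb N$, let $\theta_i=-\delta+i\delta/J$ and

$$\Pi\phi=\big(\phi(\theta_0),\ \phi(\theta_1)-\phi(\theta_0),\ \dots,\ \phi(\theta_J)-\phi(\theta_{J-1})\big).$$

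Let $Rc\in\mathcal C$ be the piecewise affine function with initial value and increments $c$. Then $\operatorname{osc}Rc\le\operatorname{wid}c$. We use increments because they make the last bound of the next lemma independent of $J$.

**Lemma 2.5.** Let $T\ge\delta$ and $r>0$. Consider a family of continuous functions $x:[-\delta,T]\to\mathbb R^n$, absolutely continuous on $[0,T]$. Suppose that the difference $e$ of any two members satisfies

$$\|e_0\|_c\le r,\qquad \|\dot e(t)\|\le L\|e_t\|_c+\beta(t)\ \text{ a.e.},$$

where $\beta\ge0$ is common to all pairs and $\int_0^Te^{at}\beta(t)\,dt\le r$. Then the family splits into at most $e^{31nLT}$ classes, on each of which

$$\operatorname{osc}x_t\le24re^{-at}\quad(0\le t\le T),\qquad \operatorname{wid}\Pi x_T\le72n(1+L\delta)re^{-aT}.$$

*Proof:* Put $\rho(t)=8re^{-at}$ and $t_i=i/(12L)$. We refine the family inductively so that, within a class, $\|e\|\le\rho$ on $[-\delta,t_i]$ and $\|e(t_i)\|\le\rho(t_i)/4$. For $i=0$ no splitting is needed.

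On $[t_i,t_{i+1}]\cap[0,T]$, as long as $\|e\|\le\rho$, we have $\|e_t\|_c\le3\rho(t_i)$. Hence

$$\|e(t)\|\le\left(\tfrac14+\tfrac14+\tfrac18\right)\rho(t_i)\le\tfrac34\rho(t_{i+1}),$$

so the bound persists. The values of a class at $t_{i+1}$ lie in a ball of radius $\frac34\rho(t_{i+1})$. By volume comparison they are covered by $13^n$ balls of radius $\frac18\rho(t_{i+1})$. Splitting accordingly completes the induction, with at most $13^{12nLT}\le e^{31nLT}$ classes.

The first bound follows from $e^{a\delta}\le3$. The oscillations of the vector blocks of $\Pi x_T$ sum to at most

$$24re^{-aT}+\int_{T-\delta}^T\big(24Lre^{-at}+\beta(t)\big)dt\le(27+72L\delta)re^{-aT}.$$

Each block has $n$ entries, which gives the second bound. ∎

For $0<\varepsilon<1$, let $\sigma$ be the continuous staircase that equals $i$ on $[i,i+1-\varepsilon]$ and is affine on each *ramp* $[i+1-\varepsilon,i+1]$, $i\in\mathbb Z$. A *dither* is a continuous vector function $\omega$ of $\mu>0$, with entries in $[0,1]$, that is affine on every interval $[2^j,2^{j+1}]$, $j\in\mathbb Z$. Given a mesh $\eta>0$ and a scale $\mu>0$, define the *code* $b$ of a vector $c$, and its rounded value $Qc$, by

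$$b_i=\sigma\Big(\frac{c_i}{\eta\mu}+\omega_i(\mu)\Big),\qquad Qc=\eta\mu b.\tag{4}$$

Since $s-1\le\sigma(s)\le s$, each entry of $Qc-c$ has modulus at most $\eta\mu$.

**Lemma 2.6.** Let $m,K$ be positive integers, $A,M\ge1$ and $\eta,r>0$, with

$$\varepsilon\le\frac r{\eta K},\qquad M\Big(\frac{10r}{\eta}\Big)^m\le\frac1{10}.\tag{5}$$

On a set $S$, let there be given a scale $\mu>0$ and a vector $c$ of fixed dimension at most $K$, with $|c_i|\le A\eta\mu$. Suppose that each $S_j=\{2^j\le\mu<2^{j+1}\}$ is partitioned into at most $M$ classes on which

$$\operatorname{wid}c\le2^jr,\qquad \operatorname{osc}\mu\le\frac{2^jr}{\eta K(A+1)}.\tag{6}$$

Then there is a dither such that:

1. everywhere on $S$, the code has at most $m-1$ non-integer entries;
2. the partition of each $S_j$ can be refined into at most $82^mM$ classes on which $\operatorname{wid}Qc\le3\cdot2^jr$.

*Proof:* See the Appendix.

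The factor $82^m$ depends neither on $K$ nor on the steepness of the ramps. This allows the lemma to be iterated.

**Lemma 2.7.** Let $\mathcal B$ be a bounded set of vectors, each with at most $s$ non-integer entries. There are a linear map $E$ into $\mathbb R^{2s+1}$ and a GLC map $\mathcal D$ such that $\mathcal D(\mu,\mu Eb)=\mu b$ for all $\mu\ge0$ and $b\in\mathcal B$.

*Proof:* A difference $b-b'$ is the sum of an integer vector from a finite set and a vector with at most $2s$ nonzero entries. All differences therefore lie in finitely many subspaces of dimension at most $2s+1$. A generic $E$ is injective on each of them, so $\|b-b'\|\le C\|Eb-Eb'\|$. Since $\mathcal B$ is bounded,

$$\|\mu b-\mu'b'\|\le|\mu-\mu'|\,\|b\|+C\mu'\|Eb-Eb'\|\le C'\big(|\mu-\mu'|+\|\mu Eb-\mu'Eb'\|\big).$$

McShane's theorem gives $\mathcal D$. ∎

## III. Output Feedback via Delay-Free Controllers of Fixed Order

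The main result of the paper is the following.

**Theorem 3.1.** Let the GLC system (1) satisfy Assumptions 2.1 and 2.2, let $L$ be as in (2), and put

$$m=\lfloor250n(1+L\delta)\rfloor+1,\qquad N=12m-7\le3005\,n(1+L\delta).$$

For every $d,\tau\ge0$ there is a delay-free controller (3) of order $N$ that renders the closed loop GES. The maps $g_1,g_2$ depend on $d+\tau$. They are periodic in $t$, GLC in $(z,y)$ uniformly in $t$, and zero at $(z,y)=0$.

**Remark 3.2.** The controller works in cycles and holds a guess $\mu$ of the size of the state. In each cycle it first waits, until the possible trajectories can be covered by relatively few very small sets. It then steers the state towards zero with an observer and a predictor whose data are rounded by (4). Steps 1–4 below treat one cycle with a valid guess. Step 5 adjusts the guess, and Step 6 removes the sampling.

**Proof of Theorem 3.1:** Put $D=d+\tau$. Renaming $x(t-\tau)$ as $x(t)$ gives

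$$\dot x=f(x_t,v(t)),\qquad y(t)=h(x(t)),\qquad v(t)=u(t-D).$$

The letter $C$ denotes constants at least $1$ that depend only on $f,h,\alpha,F,L,\delta$ and the dimensions. Fix $T\ge\max\{1,\delta,D\}$ so large that

$$\lambda_1e^{-\lambda_2(T-\delta)}\le\tfrac14,\quad e^{-\lambda T}\le\tfrac14,\quad 2\cdot82^{3m}\le e^{nLT/2},\quad 24CT^2\le e^{aT/2}.\tag{7}$$

The last inequality is required for the finitely many constants $C$ of Step 3.

*Step 1: One cycle.* A cycle consists of the periods $[kT,(k+1)T]$, $0\le k<k_1$. The first $k_0$ are waiting periods, and the rest are control periods. The integers $k_0<k_1$ are chosen later.

Write $\xi_k=x_{kT}$. A *run* is a pair $(\xi_0,\mu)$ with $\mu>0$ and $\|\xi_0\|_c\le\mu$. Let $S$ be the set of runs.

The controller keeps an estimate $X_k\in\mathcal C$ and a prediction $P_k\in\mathcal C$ of $\xi_k$. Set $X_k=P_k=0$ for $k\le k_0$, and $v=0$ in the waiting periods.

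To discretize the output in one period, put $\Delta=T/J$, $t_i=i\Delta$ and

$$\Pi'y=\big(\Delta e^{at_i}y(t_i)\big)_{i=1}^J .$$

Let $R'c$ be the step function equal to $\Delta^{-1}e^{-at_i}$ times the $i$-th block of $c$ on $(t_{i-1},t_i]$. Then

$$\int_0^Te^{at}\operatorname{osc}(R'c)(t)\,dt\le\operatorname{wid}c.\tag{8}$$

In control period $k$, using local time $t\in[0,T]$, define

$$\begin{aligned}
\dot{\bar x}&=f(\bar x_t,\alpha(\bar x_t)), & \bar x_0&=P_k, & v_k(t)&=\alpha(\bar x_t),\\
\dot x&=f(x_t,v_k), & x_0&=\xi_k, & \check y&=R'Q\Pi'y,\\
\dot{\tilde x}&=f(\tilde x_t,v_k), & \tilde x_0&=X_k, & P_{k+1}&=RQ\Pi\tilde x_T,\\
\dot{\hat x}&=F(\hat x_t,v_k,\check y), & \hat x_0&=X_k, & X_{k+1}&=RQ\Pi\hat x_T.
\end{aligned}\tag{9}$$

These are the planned motion, the plant, the prediction and the observer. Each occurrence of $Q$ has scale $\mu$, mesh $\eta_k$ and its own dither.

The input is $v=v_k$ in period $k$. Both $v_k$ and $v_{k+1}$ are determined by $(X_k,P_k,\mu)$. Since $D\le T$, the signal $u(t)=v(t+D)$ can be produced causally. We set $u=0$ in the last $D$ time units of the cycle, because the next cycle begins by waiting.

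*Step 2: Contraction for arbitrary dithers.* Let $\gamma_k$ be the largest of the three coding errors

$$\sup\|\check y-y\|,\qquad \|P_{k+1}-\tilde x_T\|_c,\qquad \|X_{k+1}-\hat x_T\|_c.$$

The functions $\bar x,x,\tilde x$ solve the plant equation with the same input. Thus (7), the two assumptions and Gronwall's inequality give $G=G(T)\ge1$ with

$$\begin{aligned}
\|\xi_{k+1}\|_c&\le\tfrac14\|\xi_k\|_c+G\|P_k-\xi_k\|_c,\\
\|P_{k+1}-\xi_{k+1}\|_c&\le G\|X_k-\xi_k\|_c+\gamma_k,\\
\|X_{k+1}-\xi_{k+1}\|_c&\le\tfrac14\|X_k-\xi_k\|_c+G\gamma_k.
\end{aligned}$$

Define

$$V_k=\max\big\{\|\xi_k\|_c,\ 4G\|P_k-\xi_k\|_c,\ 16G^2\|X_k-\xi_k\|_c\big\}.$$

If $V_k\le B\mu$ and $\gamma_k\le B\mu/(64G^3)$, then $V_{k+1}\le B\mu/2$.

There is also $G_1=G_1(T)\ge1$ with the following property. If $V_k\le B\mu$, then $v_k,y,\tilde x$ are bounded by $G_1B\mu$, and $y,\tilde x$ are $G_1B\mu$-Lipschitz on $[0,T]$. Both bounds hold for $\hat x$ if, in addition, $\sup\|\check y-y\|\le B\mu$. Under these bounds each coding error is at most

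$$G_1TB\mu/J+K\eta_k\mu,\qquad K=(n+q)(J+1).$$

Choose $J$, and then $\eta_*\in(0,1]$, so that $G_1T/J+K\eta_*\le1/(64G^3)$. Put

$$G_2=1+C_0e^{\lambda T},\qquad B_*=\frac1{64TG_1G_2},\qquad A=\frac{2Te^{aT}G_1}{\eta_*}.$$

None of these constants depends on $k_0$. Given $k_0$, let $k_1$ be the least integer with $B_*2^{k_1-k_0}\ge16G^2e^{Lk_0T}$, and set

$$B_k=B_*2^{k_1-k},\qquad \eta_k=\eta_*B_k.$$

For $k\le k_0$ we have $\|\xi_k\|_c\le e^{LkT}\mu$, so $V_k\le B_k\mu$. In a control period, apply the error bound first to $\check y$ and then to the other two roundings. By induction, every run satisfies

$$V_k\le B_k\mu,\qquad 0\le k\le k_1,\tag{10}$$

whatever the dithers. Every vector rounded in period $k$ has entries bounded by $A\eta_k\mu$. Moreover,

$$\eta_*B_*\le\eta_k\le\eta_{k_0}\le32\eta_*G^2e^{Lk_0T},\qquad k_0\le k<k_1.\tag{11}$$

*Step 3: Choice of the dithers.* We claim that, for large $k_0$, the dithers can be chosen so that every code of every run has at most $m-1$ non-integer entries. Put

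$$r_k=4e^{-akT/2},\qquad \ell_k=\frac{r_{k+1}}{3\eta_{k_0}K(A+1)},\qquad \varepsilon=\frac{r_{k_1}}{3\eta_{k_0}K}.$$

For all $j\in\mathbb Z$ simultaneously, we construct partitions of $S_j$ such that, on each class at the start of period $k$,

$$\operatorname{osc}\xi_k,\ \operatorname{osc}X_k,\ \operatorname{osc}P_k\le2^jr_k.\tag{12}$$

For $k\ge k_0$ we also require $\operatorname{osc}\mu\le2^j\ell_k$.

For $k=0$ one class suffices. In a waiting period, Lemma 2.5 with $\beta=0$ preserves (12) and multiplies the number of classes by at most $e^{31nLT}$. At $k=k_0$ we also split the range of $\mu$ into $\lceil1/\ell_{k_0}\rceil$ equal intervals. By (11), the number of classes is then at most $C_Te^{33nLTk_0}$, where $C_T$ is independent of $j$ and $k_0$.

In a control period, write $\rho=2^jr_k$ and refine as follows.

(a) Apply Lemma 2.5 to $\bar x$. On the new classes, $\operatorname{osc}v_k(t)\le C\rho e^{-at}$.

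(b) Apply Lemma 2.5 to $x$ and to $\tilde x$, with $\beta=C\rho e^{-at}$ and $r=CT\rho$. We obtain

$$\operatorname{osc}x_t\le CT\rho e^{-at},\qquad \operatorname{wid}\Pi'y\le CT^2\rho,\qquad \operatorname{wid}\Pi\tilde x_T\le CT\rho e^{-aT}.$$

By (7), $\operatorname{osc}\xi_{k+1}$ and $\operatorname{wid}\Pi\tilde x_T$ are at most $2^jr_{k+1}/3$.

(c) Choose the dither for $\Pi\tilde x_T$ by Lemma 2.6 with $r=r_{k+1}/3$. After refinement, $\operatorname{osc}P_{k+1}\le2^jr_{k+1}$.

(d) Choose the dither for $\Pi'y$ by Lemma 2.6 with $r=CT^2r_k\le r_{k-1}$. After refinement, (8) gives $\int_0^Te^{at}\operatorname{osc}\check y(t)\,dt\le CT^2\rho$.

(e) Apply Lemma 2.5 to $\hat x$, with $\beta=C(\rho e^{-at}+\operatorname{osc}\check y(t))$. Then

$$\operatorname{wid}\Pi\hat x_T\le CT^2\rho e^{-aT}\le2^jr_{k+1}/3.$$

Choose its dither as in (c), which gives $\operatorname{osc}X_{k+1}\le2^jr_{k+1}$.

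(f) Split each class into at most $2e^{aT/2}$ parts so that $\operatorname{osc}\mu\le2^j\ell_{k+1}$.

Each vector being rounded depends only on dithers already chosen. By (7), the number of classes grows during the period by a factor of at most

$$e^{124nLT}\,82^{3m}\,2e^{aT/2}\le e^{125nLT}.$$

Throughout period $k$ it is therefore at most $M=C_Te^{125nLT(k+1)}$.

It remains to check the hypotheses of Lemma 2.6. In each application $r_{k+1}/3\le r\le r_{k-1}$. The conditions on $\varepsilon$ and $\operatorname{osc}\mu$ follow from $\eta_k\le\eta_{k_0}$. By (11),

$$M\Big(\frac{10r}{\eta_k}\Big)^m\le C_T'\exp\Big[-\Big(\frac{ma}2-125nL\Big)Tk\Big],$$

with $C'_T$ independent of $k_0$. Our choice of $m$ gives $ma/2>125nL$. Hence the right side is at most $1/10$ for all $k\ge k_0$, once $k_0$ is large. This proves the claim. We also take $k_0$ so large that $e^{-\lambda k_0T}\le1/(8G_2)$.

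*Step 4: Compression of the memory.* During control period $k$, let $\mathbf b$ list the codes of $X_k$, of $P_k$, and of the output samples received so far in that period. Codes not yet formed are set to zero, as is the whole vector in waiting periods.

Along every run, $\mathbf b$ has entries bounded by $A+1$, and at most $3(m-1)$ of them are non-integer. By Lemma 2.7 it suffices to store

$$\zeta=(\mu,w)\in\mathbb R^{6m-4},\qquad w=\mu E\mathbf b.$$

At a sampling instant in a control period, the controller recovers $\mu\mathbf b=\mathcal D(\zeta)$ and inserts the scaled code of the new sample. At the end of the period it also forms the new scaled codes from (9) and clears the output entries. It then applies $E$. In waiting periods $\zeta$ is unchanged. The input is computed from $\mu$ and $\mathcal D(\zeta)$ by (9).

These operations can be extended to GLC maps defined for all $\zeta$ and $y$. Indeed, the scaled staircase

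$$(\mu,c_i)\mapsto\mu\,\sigma\Big(\frac{c_i}{\eta\mu}+\omega_i(\mu)\Big)$$

is Lipschitz on the convex cone $|c_i|\le A\eta\mu$, because $|\mu\,\omega_i'(\mu)|\le2$ a.e. It tends to zero at the apex. Replace it by a GLC extension to $\mathbb R^2$.

All other operations are linear maps, $\mathcal D$, $\alpha$, or solution maps of GLC retarded equations on $[0,T]$. Thus the updates and the input map are GLC and vanish at the origin. Along runs, they reproduce (9) exactly.

*Step 5: Adjustment of the scale.* Add the state

$$\dot\nu=-\lambda\nu+\|y\|+\|u\|.$$

Let $\Theta=k_1T$, and use the superscript $+$ for values at the end of a cycle. Replace the last update of each cycle by

$$w^+=0,\qquad \mu^+=\max\{|\mu|/2,\ 2G_2|\nu^+|\}.$$

After one complete cycle, every cycle starts with $w=0$, $\mu\ge0$, and $u=0$ during the preceding $D$ time units. For such a cycle, let $U=\|x_t\|_c+|\nu|$ at its start. We have

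$$\nu^+=e^{-\lambda\Theta}\nu+I,\qquad I=\int_0^\Theta e^{-\lambda(\Theta-s)}(\|y\|+\|u\|)\,ds.$$

Lemma 2.4 and $D\le T$ give

$$U^+\le G_2e^{-\lambda\Theta}U+G_2|\nu^+|\le\tfrac18U+\tfrac12\mu^+.\tag{13}$$

Call the cycle *valid* if $U\le\mu$. A valid cycle is either identically zero or a run. By (10), $\|y\|+\|u\|\le2G_1B_k\mu$ in period $k$. Therefore

$$I\le2TG_1B_*\mu\sum_{l\ge1}2^l4^{1-l}=\frac\mu{8G_2}.$$

It follows that $\mu^+=\mu/2$, and (13) gives $U^+\le\mu^+$. Thus validity persists, and $\mu$ is halved in each subsequent cycle.

If two consecutive cycles are invalid, (13) gives $U^+\le U/4$. If an invalid cycle is followed by a valid one, the GLC property gives $\mu^+\le\Lambda U$ for a fixed $\Lambda$. Consequently, after $l$ cycles, $\max\{U,\mu\}$ is at most a fixed constant times $2^{-l}$ times its initial value.

*Step 6: Realization as a differential equation.* With $s_i=i\Delta$, the controller constructed so far has the form

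$$\zeta(s_i)=\Gamma_i\big(\zeta(s_{i-1}),y(s_i),\nu(s_i)\big),\qquad u(t)=H(t,\zeta(s_{i-1}))\quad(s_{i-1}\le t<s_i).$$

The maps are periodic and uniformly GLC. The map $H$ is continuous except at finitely many fixed instants per cycle.

For small $\epsilon>0$, take continuous $\Delta$-periodic functions $\kappa_1,\kappa_2\ge0$. Their supports lie in the intervals $[s_i-2\epsilon,s_i-\epsilon]$ and $[s_i-\epsilon,s_i]$, respectively, and their integrals over each such interval equal $\ln(1/\epsilon)$. Let $\chi$ be continuous and $\Theta$-periodic, with values in $[0,1]$. Require it to vanish at the discontinuity instants of $H$ and to equal one outside their $\epsilon$-neighborhoods. On $[s_{i-1},s_i]$, set

$$\begin{aligned}
\dot\zeta'&=\kappa_1(t)\big(\Gamma_i(\zeta,y,\nu)-\zeta'\big), &\qquad \dot\zeta&=\kappa_2(t)(\zeta'-\zeta),\\
\dot\nu&=-\lambda\nu+\|y\|+\|u\|, & u&=\chi(t)H(t,\zeta).
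\end{aligned}\tag{14}$$

This is a controller (3) of order $2(6m-4)+1=N$, with the stated regularity.

Start at the beginning of a cycle, with zero input during the preceding $D$ time units. Put $Z=\|x_t\|_c+|\nu|+\|\zeta\|+\|\zeta'\|$. For the sampled controller, set $\zeta'=\zeta$ after each update. By Step 5, the sampled loop reduces $Z$ by a factor of four in some fixed number $l$ of cycles.

For (14), direct integration gives

$$\zeta'(s_i)=\epsilon\zeta'(s_{i-1})+(1-\epsilon)\bar\Gamma_i,\qquad \zeta(s_i)=\epsilon\zeta(s_{i-1})+(1-\epsilon)\zeta'(s_i).$$

Here $\bar\Gamma_i$ is a weighted average of $\Gamma_i(\zeta(s_{i-1}),y(t),\nu(t))$ over the first window. Within the windows, the registers stay in the convex hull of their previous values and these values of $\Gamma_i$.

Induction on $i$ and Gronwall's inequality bound all variables on $[0,l\Theta]$ by $O(Z(0))$, uniformly in $\epsilon$. The same bound holds for the Lipschitz constants of $y$ and $\nu$ in time. Hence each update agrees with the sampled rule up to $O(\epsilon Z(0))$. The input agrees with the sampled rule outside a set of measure $O(\epsilon)$.

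A second induction, using the GLC property of $f$, $H$ and $\Gamma_i$, shows that the two solutions differ by $O(\epsilon Z(0))$ at time $l\Theta$. For small $\epsilon$, the loop with (14) therefore halves $Z$ every $l$ cycles.

For arbitrary $t_0$ and initial data, apply this estimate from the first cycle that starts after $t_0+D$. The GLC property bounds the solution linearly up to that time and between successive cycle starts. This proves GES. ∎

When the delayed state is measured, no observer assumption is needed.

**Corollary 3.3.** Let $y(t)=x(t-\tau)$, let $f$ be GLC, and let Assumption 2.1 hold. Let $L$ be a Lipschitz constant of the first two maps in (2). For every $d,\tau\ge0$, a delay-free periodic GLC controller of order at most $3005\,n(1+3L\delta)$ renders (1) GES.

*Proof:* Take $F(\phi,v,y)=f(\phi,v)+2L(y-\phi(0))$. The observation error satisfies $D^+\|e\|\le-2L\|e\|+L\|e_t\|_c$. Halanay's inequality gives Assumption 2.2, and $F$ is $3L$-Lipschitz in $\phi$. ∎

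Stability does not depend on noiseless storage of the codes.

**Corollary 3.4.** The closed loop of Theorem 3.1 is input-to-state stable, with a linear gain, with respect to additive disturbances in $\dot x$, $\dot z$ and $y$.

*Proof:* By GES, the undisturbed loop halves the data norm $\mathcal I$ in a fixed time. Over that time, Gronwall's inequality bounds the effect of a disturbance by a constant times its supremum. Iteration gives the result. ∎

**Remark 3.5.** By [1, Remark 4.5], GLC strict-feedback retarded systems satisfy both assumptions. Theorem 3.1 therefore gives them delay-free periodic output feedback of an order independent of $d$ and $\tau$. The constant $3005$ has not been optimized. For moderate delays, the chain in [1] uses far fewer equations, although each requires stored histories.

## IV. A Lower Bound on the Controller Order

We now show that the dependence on $nL\delta$ is necessary. The auxiliary symbols of this section are independent of those in Section III.

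**Theorem 4.1.** There is an absolute constant $L_0$ with the following property. For all $n\ge5$ and $L,\delta>0$ with $L\delta\ge16L_0$, there is a GLC system (1) such that:

1. Assumptions 2.1 and 2.2 hold with the constant $L$ in (2), with $h$ linear and $\alpha(\phi)$ a linear function of $\phi(0)$;
2. whenever $d+\tau\le\delta/16$, every delay-free controller (3) that renders the closed loop GAS has order

$$N\ge\frac{nL\delta}{168L_0}.$$

**Remark 4.2.** The plant repeatedly displays a long vector and then asks the controller to reproduce it. Its amplitude decreases only after an accurate answer. An accurate answer also replaces the stored vector, so the subsequent vectors are determined by the controller's few states. Brouwer's theorem shows that this cannot happen for all initial conditions.

**Proof of Theorem 4.1:**

*Step 1: The plant.* Fix integers $p\ge1$ and $M\ge2$, and put $\ell=2M$. We first construct a plant with state $x=(c,w,b,s)\in\mathbb C\times(\mathbb R^p)^3$ and state delay $4\ell$.

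Fix a smooth function $\varphi$ supported in $(0,1)$, with $0\le\varphi\le2$ and $\int\varphi=1$. Put $\varphi_i(t)=\varphi(t-i+1)$. Let $\operatorname{sat}_r$ denote projection onto the closed ball of radius $r$ centered at zero.

For a history $\phi=(c,w,b,s)$, write $c(0)=\ell\rho\,e^{\mathrm j\pi\vartheta/\ell}$, where $\mathrm j^2=-1$, $\rho\ge0$ and $\vartheta\in[0,2\ell)$. Define

$$e(\theta)=b(\theta)-w(\theta-\ell),\qquad \mathcal M(\phi)=\max_{-3\ell\le\theta\le0}\|e(\theta)\|,$$

$$\Psi(\phi)=2\sum_{i=1}^M(\dot\varphi_i+\varphi_i)(\vartheta)\int_{i-1}^i\Big[\operatorname{sat}_{6\rho}w(\theta-2\ell-\vartheta)+\operatorname{sat}_\rho e(\theta-\ell-\vartheta)\Big]d\theta .$$

Terms with zero prefactor are omitted, and $\Psi=0$ if $\rho=0$. At most one term remains, and it uses the history only on $[-2\ell-1,0]$. Also, $\|\Psi\|\le C_1\rho$ for an absolute constant $C_1$.

The functional $\Psi$ is Lipschitz in $(w,b,\rho)$ with an absolute constant. Changing $\vartheta$ shifts the integration interval of an integrand bounded by $7\rho$, so its Lipschitz constant in $\vartheta$ is $O(\rho)$. Since $\rho\,|d\vartheta|\le|dc(0)|$, the functional is GLC with an absolute constant.

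With $\kappa=1+400C_1$, the plant is

$$\begin{aligned}
\dot c&=\mathrm j\frac\pi\ell c-\frac1\ell\big(c-\operatorname{sat}_{\ell\mathcal M(x_t)}c\big),\\
\dot w&=-w+\Psi(x_t),\\
\dot s&=-s+\Psi(x_{t-\ell}),\\
\dot b&=\kappa\big(u(t-d)-b\big),
\end{aligned}\qquad\quad y(t)=(c,w)(t-\tau).\tag{15}$$

Its vector field has an absolute Lipschitz constant $L_1$. The amplitude satisfies

$$\dot\rho=-\ell^{-1}\max\{\rho-\mathcal M(x_t),0\}.\tag{16}$$

*Step 2: The standing assumptions.* Let $d=0$ and $u=s$. Write $\mathcal O$ for terms bounded by a constant, possibly depending on $\ell$, times $e^{-t/2}\|x_0\|_c$.

By (16), $\rho(t')\le e^{(t-t')/\ell}\rho(t)$ for $0\le t'\le t$. Variation of constants gives, in turn,

$$\|s\|\le6C_1\rho+\mathcal O,\qquad \|\dot s\|\le9C_1\rho+\mathcal O,\qquad \|b-s\|\le\frac{9C_1\rho}{\kappa-1}+\mathcal O.$$

The second and third equations of (15) give $s(t)-w(t-\ell)=\mathcal O$. Therefore

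$$\mathcal M(x_t)\le\frac{9e^3}{400}\rho+\mathcal O\le\frac\rho2+\mathcal O.$$

By (16), $\rho$ decays exponentially. So do $w,s,b$, which are stable filters of exponentially decaying signals. This proves Assumption 2.1.

For the observer with $\tau=0$, copy (15) and add $3L_1(y-(\hat c,\hat w))$ to the first two equations. The $b$-error $e_b$ decays like $e^{-\kappa t}$. The $(c,w)$-error $e_o$ satisfies

$$D^+\|e_o\|\le-3L_1\|e_o\|+L_1\|(e_o)_t\|_c+L_1\|(e_b)_t\|_c.$$

A first-crossing comparison bounds it by $2e^{-\lambda't}\|x_0-\hat x_0\|_c$ for small $\lambda'>0$. The $s$-error is a stable filter of these errors. Hence Assumption 2.2 holds, and (2) holds with the absolute constant $L_0=4L_1+\kappa$.

*Step 3: Lipschitz controllers.* Let $d+\tau\le M$ and $N<p(M-1)$. Relabel time so that the controller starts at $t=M$. Fix $J\ge1$, and suppose for now that $g_1,g_2$ are bounded and GLC on the time interval $[M,2\ell J+M]$.

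Let $\mathcal A$ be the set of $a=(a_1,\dots,a_M)\in(\mathbb R^p)^M$ with $\max_i\|a_i\|\le3$. For $a^0\in\mathcal A$, take $z(M)=0$, zero initial input, and the following history for $t\le M$:

$$c(t)=\ell e^{\mathrm j\pi t/\ell},\qquad w(t)=\sum_ia_i^0\varphi_i(t),\qquad s=0,\qquad b=\text{a fixed unit vector}.\tag{17}$$

We show that some $a^0$ gives $|c|=\ell$ throughout $[M,2\ell J]$.

Consider the auxiliary loop in which the first equation of (15) is replaced by $\dot c=\mathrm j\pi c/\ell$. Then $\rho=1$ and $\vartheta=t\bmod2\ell$. By induction on the round $j$,

$$w(2\ell j+\theta)=\sum_ia_i^j\varphi_i(\theta),\qquad0\le\theta\le2\ell,$$

where

$$\begin{aligned}
a_i^{j+1}&=2\int_{i-1}^i\operatorname{sat}_6\big(a_i^j\varphi_i(\theta)\big)d\theta+2\beta_i^j,\\
\beta_i^j&=\int_{i-1}^i\operatorname{sat}_1\big(b(2\ell j+\ell+\theta)-w(2\ell j+\theta)\big)d\theta .
\end{aligned}$$

In particular, $\|\beta_i^j\|\le1$, and

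$$a^{j+1}=2(a^j+\beta^j)\quad\text{whenever }a^j\in\mathcal A.\tag{18}$$

Call round $j$ *matched* if $a^j\in\mathcal A$ and

$$\|b(2\ell j+\ell+\theta)-w(2\ell j+\theta)\|\le1\qquad\text{for all }\theta\in[0,M].$$

In a matched round both saturations are inactive, so

$$a_i^{j+1}=2\int_{i-1}^ib(2\ell j+\ell+\theta)\,d\theta .\tag{19}$$

Put $t^*=2\ell j+M+\tau$. After $t^*$, the output consists of the known function $c(t-\tau)$ and of pulses from later rounds. Also, $t^*+d\le2\ell j+\ell$. Hence the values of $b$ in (19) are determined by the pair $(z(t^*),b(t^*+d))$.

Solving forward with (19), this pair determines $a^{j+1},\dots,a^J$. Thus there is a Lipschitz map $\Phi_j:\mathbb R^{N+p}\to\mathbb R^{pM}$ whose image contains $a^J$ whenever round $j<J$ is matched. Since $N+p<pM$, these images have measure zero. Choose $a^*$ outside all of them, with $\max_i\|a_i^*\|\le1$.

The map

$$a^0\longmapsto2^{-J}a^*-\sum_{j=0}^{J-1}2^{-j}\beta^j(a^0)$$

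is continuous from $\mathcal A$ to itself. Take a fixed point, by Brouwer's theorem. Induction using (18) gives

$$a^j=2^{j-J}a^*-\sum_{i=j}^{J-1}2^{j-i}\beta^i\in\mathcal A,\qquad0\le j\le J.$$

Therefore $a^J=a^*$, and no round is matched.

Each interval $[2\ell j+\ell,2\ell j+\ell+M]$, $0\le j<J$, consequently contains an instant at which $\|b(t)-w(t-\ell)\|>1$. At $t=M$ this quantity equals one. For $t\in[M,2\ell J]$, the window $[t-3\ell,t]$ contains either $M$ or one of these intervals. Hence $\mathcal M(x_t)\ge1=\rho$. The auxiliary solution therefore solves (15) on $[M,2\ell J]$, with $|c|=\ell$.

*Step 4: Continuous controllers.* Suppose that a continuous controller of order $N<p(M-1)$ renders (15) GAS. The data (17) form a bounded set. Thus all resulting solutions satisfy $\|z\|,\|y\|<R_0$ for some $R_0$, and $|c(2\ell J)|<\ell$ for some common $J$.

Cut off $g_1,g_2$ outside $\{\|z\|,\|y\|\le R_0\}$ so that they have compact support in $(z,y)$. Approximate the resulting maps uniformly on $[M,2\ell J+M]$ by bounded GLC maps. Step 3 gives, for each approximation, a solution with data (17) and $|c|=\ell$ on $[M,2\ell J]$.

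By compactness of $\mathcal A$ and the Arzelà–Ascoli theorem, a subsequence converges to such a solution for the cut-off controller. Until $\|z\|$ or $\|y\|$ reaches $R_0$, this is a solution of the original loop, so neither can reach $R_0$. This contradicts $|c(2\ell J)|<\ell$. Hence $N\ge p(M-1)$.

*Step 5: Scaling.* Given $n,L,\delta$, choose

$$p=\Big\lfloor\frac{n-2}3\Big\rfloor\ge\frac n7,\qquad M=\Big\lfloor\frac{L\delta}{8L_0}\Big\rfloor\ge2.$$

Add at most two decoupled, unmeasured states with dynamics $\dot x_i=-x_i$, and speed up time by the factor $L/L_0$. The state delay becomes $8ML_0/L\le\delta$. The bound on $d+\tau$ becomes $ML_0/L\ge\delta/16$. Finally, $M-1\ge L\delta/(24L_0)$, which gives the asserted order. ∎

**Remark 4.3.** Theorem 4.1 shows that no order bound valid for all input/output delays can improve on Theorem 3.1 by more than an absolute factor, when $n\ge5$ and $L\delta\ge16L_0$. It does not give a lower bound for each long delay separately. A long delay line can itself carry information for the controller, and the argument above does not cover that situation.

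## V. Conclusion

We have studied delay-free stabilization of GLC retarded systems that admit a GLC exponential stabilizer and observer. Any known constant input/output delays can be compensated by a periodic GLC differential equation with $O(n(1+L\delta))$ states. For $n\ge5$ and large $L\delta$, this is optimal up to an absolute constant among bounds uniform in those delays. Within this class, delay-free feedback requires no special structure of the plant, and longer input/output delays do not force the order to grow.

The construction does not provide practical gains. It remains open whether the same order can be attained by time-invariant controllers on $\mathbb R^N$, and how the order trades off against the noise gain.

## Appendix: Proof of Lemma 2.6

By (5), $r/\eta\le1/10$. Choose the vectors $\omega^j=\omega(2^j)$ independently and uniformly in the unit cube, and interpolate affinely.

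Fix a class in $S_j$ and one of its elements, marked by an asterisk. Put $s_i=c_i/(\eta\mu)+\omega_i(\mu)$. Throughout the class,

$$|s_i-s_i^*|\le\varrho_i:=\frac{\operatorname{osc}c_i}{\eta2^j}+(A+1)\frac{\operatorname{osc}\mu}{2^j}.$$

The numbers $\varrho_i$ do not depend on the dither, and (6) gives $\sum_i\varrho_i\le2r/\eta$.

Call $i$ *active* if $[s_i^*-\varrho_i,s_i^*+\varrho_i]$ meets a ramp. For an inactive index, $b_i$ is a constant integer on the class.

The variables $s_i^*$ are independent. Each is supported in an interval of length one and has density at most two, being a translate of a convex combination of two independent uniform variables. Index $i$ is therefore active with probability at most $2(2\varrho_i+\varepsilon)$. These probabilities sum to at most $10r/\eta$. If $l_*$ is the number of active indices, then

$$\mathbb P(l_*\ge l)\le\frac{(10r/\eta)^l}{l!}.\tag{20}$$

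By (5), the probability that some class of $S_j$ has $l_*\ge m$ is at most $1/10$.

Suppose that a class has $l_*=l$ with $1\le l<m$. Each active $b_i$ ranges in an interval of length at most $2\varrho_i+1\le2$. Divide this interval into at most $3l\eta/r$ parts of length at most $r/(l\eta)$. The class then splits into at most $(3l\eta/r)^l$ subclasses with $\operatorname{wid}b\le r/\eta$. If $l=0$, no splitting is needed.

Since $|b_i|\le A+1$, each subclass satisfies

$$\operatorname{wid}(\eta\mu b)\le2^{j+1}r+\eta K(A+1)\operatorname{osc}\mu\le3\cdot2^jr.$$

By (20), the expectation of this bound on the number of subclasses, restricted to $l_*<m$, is at most

$$\sum_{l=0}^{m-1}\frac{(30l)^l}{l!}\le\sum_{l=0}^{m-1}82^l\le\frac{82^m}{81}.$$

Markov's inequality bounds by $1/81$ the probability that these bounds sum to more than $82^mM$ over the classes of $S_j$. Thus both conclusions hold on $S_j$ outside a measurable set $\mathcal E_j$ of pairs $(\omega^j,\omega^{j+1})$ whose probability is less than $1/8$.

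It remains to avoid all the sets $\mathcal E_j$ at once. For each even $j$, choose $\omega^j$ so that the corresponding sections of both $\mathcal E_{j-1}$ and $\mathcal E_j$ have measure less than $1/2$. By Fubini's theorem and Markov's inequality, the excluded choices have measure less than $1/2$.

For each odd $j$, the two neighboring vectors are now fixed. They exclude two sets of measure less than $1/2$ each, so $\omega^j$ can be chosen outside both. The resulting dither has the required properties on every $S_j$. ∎
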